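\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Identifiability Under Mixtures of Clockless Coalescents]
{Identifiability of Species Phylogenies Under Exponentially Large Mixtures of Clockless Coalescents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Long and Kubatko showed that site pattern probabilities generically determine the unrooted species tree under a multispecies coalescent with no molecular clock and with branch-specific population sizes. We consider mixtures of $r$ such models, together with invariant sites. Every class has its own species tree, branch lengths, population sizes, and rate matrix. For the 4-state general time-reversible model on $n$ taxa, we show that the rooted species trees, weights, and distributions of all classes are generically identifiable when $(r-1)(3n+6)+4<4^{n-4}$. This is optimal up to a constant factor: when $r\geq 4^{n+1}/n$, not even an unrooted species tree shared by all classes is generically identifiable. Both results extend to any number $\kappa\geq4$ of states.
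\end{abstract}

\maketitle

\section{Introduction}

Sites in a genomic alignment differ from one another in two ways. Because of incomplete lineage sorting, they evolve on different gene trees, a phenomenon described by the multispecies coalescent. They are also governed by different parameters. Base composition, lineage-specific rates, and effective population sizes all change along a genome, and after hybridization different regions may follow different species trees \cite{MK}. Variation of this second kind is modeled by dividing the sites into classes. Since the class of a site is not observed, one must ask how many classes can be allowed before the site pattern probabilities cease to determine the species tree.

Chifman and Kubatko \cite{CK15} proved generic identifiability of the unrooted species tree under the coalescent with a molecular clock. Their rank conditions on flattenings are the basis of SVDQuartets \cite{CK14}. Long and Kubatko \cite{LK} removed the clock and allowed a separate population size on each branch. Their main theorem concerns a single class of sites evolving under the 4-state general time-reversible (GTR) model or a standard submodel. They also treated rate categories and invariant sites for the Jukes--Cantor model.

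Later results for several classes rely on a clock or on a special substitution model. Allman, Long, and Rhodes \cite{ALR19} identify the rooted tree from log-det distances for any mixture of GTR processes on one ultrametric species tree, and this has been extended to ultrametric networks \cite{ABR}. For non-ultrametric trees they handle a single rate matrix, and they show by example that their result for mixtures fails. In \cite{ALR23} they derive identifiability from exchangeability of lineages, with and without a clock. With a clock the resulting constraints are linear and so pass to mixtures. The method CASTER \cite{CASTER} recovers the unrooted tree from single sites with rates varying across sites and lineages, using linear scores special to the F84 model.

Without the coalescent, Rhodes and Sullivant \cite{RS} proved that a mixture of $r$ general Markov models with $\kappa$ states on one $n$-leaf tree is generically identifiable if $r<\kappa^{\lceil n/4\rceil-1}$. Kagy and Sullivant \cite{KS} treat other substitution models. The argument of \cite{RS} needs splits common to all trees in the mixture. As noted there, this excludes the coalescent, under which one class already produces every gene tree.

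In this paper, we extend the theorem of Long and Kubatko from one class to exponentially many. Each class is a clockless coalescent with its own species tree, branch lengths, population sizes, and rate matrix, and invariant sites are allowed. The data are single-site pattern probabilities with one lineage per taxon. For the 4-state GTR model, Theorem~\ref{thm:main} shows that all the rooted species trees are generically identifiable whenever
\[
(r-1)(3n+6)+4<4^{n-4}.
\]
This allows $9$ classes on $8$ taxa, $114$ classes on $10$ taxa, and more than $6\times10^7$ classes on $20$ taxa. Theorem~\ref{thm:sharp} shows that identifiability fails for $r\geq4^{n+1}/n$, so $4^n/n$ is the true order of the threshold. We also obtain exponential bounds for K3P, HKY85, and TN93.

Our proof uses tangent spaces instead of ranks of flattenings. The idea that independent tangent spaces and a second-order condition force a unique decomposition comes from the theory of secant varieties \cite{CM,MM}. In that theory, independence has been proved by tropical degeneration \cite{Draisma} and by using group actions \cite{TBC}. Our main task is to establish such conditions for the coalescent. We approximate it by a tensor network, show that tangent vectors to the network have many nonzero coordinates, and use the leaf edges to move them off any subspace of small dimension.

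In Section~\ref{sec:model} we describe the clockless coalescent and its mixtures. In Section~\ref{sec:ident} we prove the two theorems and deduce that the trees can be consistently estimated. In Section~\ref{sec:concl} we discuss the scope of the results.

\section{The Multispecies Coalescent}\label{sec:model}

\subsection{Coalescent Models Without a Clock}

Let $S$ be a rooted binary tree on a set $X$ of $n$ taxa. The edge above a non-root vertex $v$ has length $\tau_v>0$, and the population above the root persists forever. The tree need not be equidistant. Each internal vertex $v$, including the root, has a parameter $\theta_v>0$, twice the effective size of the population above it. One lineage is sampled per taxon, and each pair of lineages in the population above $v$ coalesces at rate $1/\theta_v$. A site evolves on the resulting gene tree according to a reversible $\kappa\times\kappa$ rate matrix $Q$ with positive off-diagonal entries, started from its stationary distribution $\pi$. This is the clockless $p$-coalescent of \cite{LK}. We choose the unit of time so that $\operatorname{tr}Q=-1$.

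Let $V=\R^\kappa$ be the space of functions on the states, with pointwise multiplication, and write $\pi(f)=\sum_s\pi_sf(s)$. By reversibility, $V$ has a basis $u_0=\one,u_1,\dots,u_{\kappa-1}$, orthonormal for the inner product $\pi(fg)$, such that
\[
Qu_k=-\lambda_ku_k,\qquad 0=\lambda_0<\lambda_1\leq\dots\leq\lambda_{\kappa-1}\leq1.
\]

A \emph{substitution model} with $q$ parameters is a set of such matrices, parameterized by an injective rational immersion of a connected open semialgebraic subset of $\R^q$. For $\ell\geq2$, we call the model \emph{$\ell$-regular} if $\kappa\geq4$ and it contains a matrix $Q^*$ with distinct eigenvalues for which $\ell$ of the vectors $u_k$, including $u_0$, have no zero entry.

\begin{ex}\label{ex:models}
The GTR model with $\kappa\geq4$ states has $q=\binom{\kappa+1}{2}-2$ and is $\kappa$-regular. To see this, choose any positive $\pi$ and any orthonormal basis beginning with $\one$, and define $Q$ by its eigenvalues. If $\lambda_k=1/(\kappa-1)$ for all $k\geq1$, then $Q_{ss'}=\pi_{s'}/(\kappa-1)>0$ for $s\neq s'$. Hence nearby distinct eigenvalues with sum $1$ also give a GTR matrix. A generic choice of the basis has no zero entries.

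The K3P model has $q=2$ and is $4$-regular, since its eigenvectors have entries $\pm1$. The HKY85 and TN93 models have $q=4$ and $q=5$. They are $2$-regular, since the eigenvector contrasting purines with pyrimidines has no zero entry. In these three models the eigenvalues are generically distinct.
\end{ex}

We fix an $\ell$-regular model and a matrix $Q^*$ as above. Let $\Theta_S$ be the space of parameters $\xi=(Q,\boldsymbol\tau,\boldsymbol\theta)$, and let $\psi_S(\xi)\in\R^{\kappa^n}$ be the site pattern distribution. For every $S$, the space $\Theta_S$ is connected and has dimension $d-1$, where
\[
d=q+3n-2.
\]

We regard a tensor $P\in\R^{\kappa^n}$ as a multilinear form with one argument $f_x\in V$ for each taxon. For a distribution, its value is the expectation of $\prod_xf_x(\text{state at }x)$. Substituting $\one$ at a taxon marginalizes over it, and we write $P_x,P_{xy},\dots$ for the marginals on the indicated taxa. The \emph{eigencoordinates} of $P$ are the numbers $P(u_{i_1},\dots,u_{i_n})$, indexed by $\mathbf i\in\{0,\dots,\kappa-1\}^n$. We put $\lambda(\mathbf i)=(\lambda_{i_1},\dots,\lambda_{i_n})$.

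Let $D_x$ be the operator on tensors that replaces the argument $f_x$ by $Qf_x$. Then $\partial_{\tau_x}\psi_S=D_x\psi_S$. Adding $t\in\R^n$ to the leaf edge lengths applies the operator
\[
g_t=\exp\Big(\sum_xt_xD_x\Big),
\]
which multiplies the eigencoordinate $\mathbf i$ by $e^{-\langle t,\lambda(\mathbf i)\rangle}$.

\begin{ex}
We record the two-taxon marginals of $P=\psi_S(\xi)$; compare \cite{ALR19}. For an internal vertex $v$, let $H_v(\lambda)$ be the expectation of $e^{-2\lambda t}$, where $t$ is the time until two lineages starting at $v$ coalesce. If $v$ is the most recent common ancestor of $x$ and $y$, then $P_{xy}(u_k,u_l)=0$ for $k\neq l$, and
\begin{equation}\label{eq:pair}
\varphi_{xy}(k):=P_{xy}(u_k,u_k)=e^{-\lambda_k\operatorname{dist}_S(x,y)}H_v(\lambda_k)>0.
\end{equation}
In particular, the matrix $P_{xy}$ is invertible. Fix $k$, and put $h_v=-\log H_v(\lambda_k)$ at internal vertices and $h_v=0$ at leaves. Give the edge from $v$ to its parent $p$ the weight
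\begin{equation}\label{eq:weights}
\omega_v=\lambda_k\tau_v+\tfrac12(h_p-h_v).
\end{equation}
Then $-\log\varphi_{xy}(k)$ is the total weight of the path from $x$ to $y$. Consequently, if $S$ displays the quartet $ab|ce$, then
\begin{equation}\label{eq:four}
\varphi_{ac}(k)\varphi_{be}(k)=\varphi_{ae}(k)\varphi_{bc}(k).
\end{equation}
\end{ex}

\subsection{Mixtures of Coalescents}

Let $\cI\subset\R^{\kappa^n}$ be the $\kappa$-dimensional space of tensors supported on the constant site patterns. An \emph{$r$-class mixture with invariant sites} is a distribution
\begin{equation}\label{eq:mix}
\sum_{c=1}^rw_c\,\psi_{S_c}(\xi_c)+Z,\qquad w_c>0,\quad\xi_c\in\Theta_{S_c},\quad Z\in\cI.
\end{equation}
The trees $S_1,\dots,S_r$ may be equal or different. Taking $Z\geq0$ models invariant sites with arbitrary base frequencies. We do not restrict the sign of $Z$, so \eqref{eq:mix} also describes data from which the constant patterns have been discarded. Each class contributes $d$ parameters, counting its weight.

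\section{Identifiability of Coalescent Mixtures}\label{sec:ident}

We say that a statement holds for \emph{generic} parameters if it holds outside a closed set of Lebesgue measure zero. For instance, a real analytic function on a connected domain that is nonzero at one point is nonzero generically \cite{Mityagin}. In our identifiability statements only the true parameters are generic. The competing parameters are arbitrary.

The strategy is as follows. If an open set of mixtures had second decompositions, a dimension count would force the two decompositions to have the same tangent space. We will show that second derivatives single out the true classes within that space.

To state the condition needed, let $\psi$ be $\psi_S$ or another smooth tensor-valued function of the same parameters. Write $\partial_\delta$ for the derivative in a direction $\delta\in\R^{d-1}$, and let $T(\xi)$ be the span of $\psi(\xi)$ and all $\partial_\delta\psi(\xi)$. We call $\psi$ \emph{separated from a subspace $L$ at $\xi$} if
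\begin{enumerate}
\item[(S1)] $\dim(T(\xi)+L)=d+\dim L$, and
\item[(S2)] if $\partial_{\tau_x}\partial_\delta\psi(\xi)\in T(\xi)+L$ for every $x\in X$, then $\delta=0$.
\end{enumerate}
Equivalently, the linear map
\begin{equation}\label{eq:minor}
\big(\delta,(b_x,\delta_x,l_x)_{x\in X}\big)\longmapsto
\big(\partial_{\tau_x}\partial_\delta\psi+b_x\psi+\partial_{\delta_x}\psi+l_x\big)_{x\in X}
\end{equation}
is injective on $\R^{d-1}\times(\R\times\R^{d-1}\times L)^n$. Thus separation amounts to the nonvanishing of some maximal minor of this map.

\subsection{The analyticity and definability of $\psi_S$}\label{sec:analytic}

We call a set or map \emph{definable} if it is first-order definable in the real field with the exponential function. This structure is o-minimal by Wilkie's theorem \cite{Wilkie}. We use three standard consequences \cite{vdD}.
\begin{enumerate}
\item[(D1)] The closure of a definable set with empty interior has measure zero.
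\item[(D2)] If the projection of a definable set has nonempty interior, then the projection has a $C^1$ section over some nonempty open set.
\item[(D3)] Definable maps do not increase dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for every nonempty definable set $Y$.
\end{enumerate}

\begin{prop}\label{prop:analytic}
The map $\psi_S$ is analytic and definable.
\end{prop}

\begin{proof}
Let $\mu_{ij}:V^{\otimes k}\to V^{\otimes(k-1)}$ multiply the $i$th and $j$th factors, and let $Q^{(i)}$ apply $Q$ to the $i$th factor. Define an operator $\cG_v$ on $\bigoplus_{k=1}^nV^{\otimes k}$ by
\[
\cG_v|_{V^{\otimes k}}=\sum_iQ^{(i)}-\frac1{\theta_v}\binom k2+\frac1{\theta_v}\sum_{i<j}\mu_{ij}.
\]
On a fixed gene tree, the pruning algorithm applies $e^{tQ}$ along a branch of length $t$ and multiplies functions when lineages merge. The operator $\cG_v$ generates the average of this procedure over the coalescent in the population above $v$.

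Hence $\psi_S$ is evaluated as follows. Start with $e^{\tau_xQ}f_x$ on each leaf edge, take tensor products at internal vertices, and apply $e^{\tau_v\cG_v}$ along internal edges. At the root $\rho$, apply the functional $\Phi$ determined by $\Phi|_V=\pi$ and $\Phi\cG_\rho=0$. The last equation expresses time-homogeneity above the root. The diagonal blocks of $\cG_\rho$ with $k\geq2$ have negative eigenvalues, so $\Phi$ is a rational function without poles on $\Theta_S$. This proves analyticity.

Each $\cG_v$ is block triangular with real spectrum. On matrices with real spectrum, the exponential is definable by Hermite interpolation at the eigenvalues. This proves definability.
\end{proof}

\subsection{Identifiability for a single class}

We first show that one class determines its rooted tree. The invariant used is of the kind developed in \cite{ALR23}. We give a proof because we need its nonvanishing within each $\ell$-regular model.

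\begin{prop}\label{prop:single}
Let $n\geq3$. For generic $\xi\in\Theta_S$, the distribution $\psi_S(\xi)$ is not in the image of $\psi_{S'}$ for any rooted binary tree $S'\neq S$.
\end{prop}

\begin{proof}
Choose taxa such that $S'$ displays $((a,b),c)$ and $S$ displays $((a,c),b)$. Suppose that $P$ arises on $S'$. The lineages of $a$ and $b$ are exchangeable once they share a population. Therefore, as a matrix, $P_{abc}(\cdot,\cdot,f)=M_a^TW_fM_b$, where $W_f$ is symmetric and $M_a,M_b$ are the transition matrices from that population to $a$ and $b$. Likewise $P_{ac}=M_a^TR$ and $P_{bc}=M_b^TR$ with the same $R$. It follows that
\begin{equation}\label{eq:sym}
P_{ac}^{-1}\,P_{abc}(\cdot,\cdot,f)\,P_{bc}^{-T}\quad\text{is symmetric for all }f\in V.
\end{equation}
By analyticity, it suffices to find one $\xi$ for which $P=\psi_S(\xi)$ violates \eqref{eq:sym}. In eigencoordinates, \eqref{eq:sym} says that
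\[
R_{ijk}=\frac{P_{abc}(u_i,u_j,u_k)}{\varphi_{ac}(i)\varphi_{bc}(j)}
\]
is symmetric in $i$ and $j$.

Take $Q=Q^*$ and set every $\theta_v$ equal to $\theta<1/2$. In the restriction of $S$ to $\{a,b,c\}$, let $t_a,t_b,t_c$ be the leaf edge lengths, and let the internal edge length $\tau$ tend to infinity. Put $\nu=\pi(u_iu_ju_k)$. Integrating over the time at which $a$ and $c$ coalesce on the internal edge gives
\[
P_{abc}(u_i,u_j,u_k)=
\frac{\nu\,e^{-\lambda_it_a-\lambda_j(t_b+\tau)-\lambda_kt_c}}
{(1+\theta(\lambda_i+\lambda_k-\lambda_j))(1+2\theta\lambda_j)}+O(e^{-\tau/\theta}).
\]
Here $H_v(\lambda)=(1+2\theta\lambda)^{-1}$ for every $v$, and $\lambda_j<1/\theta$. Thus
\[
R_{ijk}\longrightarrow\nu\,e^{(\lambda_i+\lambda_j-\lambda_k)t_c}\,
\frac{1+2\theta\lambda_i}{1+\theta(\lambda_i+\lambda_k-\lambda_j)}.
\]
Exchanging $i$ and $j$ preserves this limit only if $\nu(\lambda_i-\lambda_j)(\lambda_k-\lambda_i-\lambda_j)=0$. Take $j=\kappa-1$. Since $\ell\geq2$, there is an $i\notin\{0,j\}$ with $u_iu_j\neq0$, and then a $k$ with $\nu\neq0$. As $\lambda_k\leq\lambda_j<\lambda_i+\lambda_j$, all three factors are nonzero.
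\end{proof}

Next we show that invariant sites cannot turn one class into another.

\begin{prop}\label{prop:inv}
Let $n\geq6$. Suppose that $P=\psi_S(\xi)$ satisfies $\varphi_{ac}(k)\neq\varphi_{bc}(k)$ for all distinct $a,b,c$ and all $k\geq1$. If $P'=\psi_{S'}(\xi')$ and $P'-\alpha P\in\cI$ for some $\alpha\in\R$, then $P'=P$.
\end{prop}

\begin{proof}
First, $S$ and $S'$ display a common quartet. Restrict both to six taxa and suppress the roots. If a cherry of one equals or is disjoint from a cherry of the other, the claim is clear. Otherwise both trees are caterpillars, and each cherry of one meets each cherry of the other in one leaf. They then have the same two middle leaves $x,y$. Choose $x'$ in the cherry next to $x$ in both trees, and $y'$ in the cherry next to $y$ in both. Then $xx'|yy'$ is a common quartet. We denote such a quartet by $ab|ce$.

The form $E_{xy}(f,g)=P_{xy}(fg,\one)-P_{xy}(f,g)$ depends linearly on $P$ and vanishes when $P\in\cI$. Using primes for $P'$, we therefore have $E'_{xy}=\alpha E_{xy}$. On $V/\R\one$, the form $E_{xy}$ is diagonal in the basis $(u_k)_{k\geq1}$, with positive entries $1-\varphi_{xy}(k)$, and similarly for $E'_{xy}$. Hence the operators $E_{ab}^{-1}E_{xy}=(E'_{ab})^{-1}E'_{xy}$ are diagonal in both bases.

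Suppose that $u_k$ and $u'_l$ lie in the same joint eigenspace of these operators. Then there is a $\beta>0$ such that $\varphi'_{xy}(l)=1-\beta+\beta\varphi_{xy}(k)$ for all $x,y$. Applying \eqref{eq:four} to both trees, and omitting $k$, gives
\[
0=\beta(1-\beta)(\varphi_{ac}+\varphi_{be}-\varphi_{ae}-\varphi_{bc})
=\beta(1-\beta)\frac{(\varphi_{ac}-\varphi_{bc})(\varphi_{ac}-\varphi_{ae})}{\varphi_{ac}}.
\]
So $\beta=1$.

It follows that on each joint eigenspace, $E_{ab}=(1-\varphi)\operatorname{Cov}_\pi$ and $E'_{ab}=(1-\varphi)\operatorname{Cov}_{\pi'}$ with the same number $\varphi<1$. Distinct joint eigenspaces are orthogonal for both covariance forms. Thus $\operatorname{Cov}_{\pi'}=\alpha\operatorname{Cov}_\pi$. Evaluating on the indicators of states $s\neq s'$ gives $\pi'_s\pi'_{s'}=\alpha\pi_s\pi_{s'}$. Since $\kappa\geq3$, the ratios $\pi'_s/\pi_s$ are all equal, so $\pi'=\pi$ and $\alpha=1$. Now $P'-P$ is an element of $\cI$ with zero one-taxon marginals, and so it is zero.
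\end{proof}

\subsection{An approximation for small populations}\label{sec:approx}

In this subsection and the next, $n\geq5$. Let $\rho$ be the root of $S$ and let $o$ be an internal child of $\rho$. Let $v_1,v_2$ be the children of $o$, and let $v_3$ be the other child of $\rho$. Call the internal vertices other than $\rho$ and $o$ \emph{ordinary}. Fix a cherry $\{a,b\}$ whose parent is ordinary.

We will suppress incomplete lineage sorting on the edges above ordinary vertices. We keep it above $o$, since otherwise only the sum $\tau_o+\tau_{v_3}$ would be visible. For ordinary $v$, define a symmetric bilinear map $V\times V\to V$ by
\begin{equation}\label{eq:beta}
\beta_v(f,g)=\int_0^\infty\frac{e^{-t/\theta_v}}{\theta_v}\,e^{(\tau_v-t)Q}\big(e^{tQ}f\cdot e^{tQ}g\big)\,dt.
\end{equation}
Let $\mu(f,g)=fg$, and let $\mathcal A$ act on bilinear maps by $(\mathcal A\beta)(f,g)=\beta(Qf,g)+\beta(f,Qg)-Q\beta(f,g)$. Then
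\[
\beta_v=e^{\tau_vQ}\circ(1-\theta_v\mathcal A)^{-1}\mu.
\]
The eigenvalues $\lambda_k-\lambda_i-\lambda_j$ of $\mathcal A$ lie in $[-2,1]$. So \eqref{eq:beta} converges for $0<\theta_v<1/2$ and extends analytically to $|\theta_v|<1/2$.

Define $\psi^\circ(\xi)$ by starting with $e^{\tau_xQ}f_x$ at the leaves, applying $\beta_v$ at each ordinary vertex, and inserting the results from $v_1,v_2,v_3$ into the exact three-taxon form
\[
\gamma(f,g,h)=\Phi\big(e^{\tau_o\cG_o}(f\otimes g)\otimes h\big).
\]
The map $\psi^\circ$ is analytic on the connected domain where $\tau_o,\theta_o,\theta_\rho>0$, the other lengths are real, and $|\theta_v|<1/2$ for ordinary $v$.

\begin{lemma}\label{lem:approx}
Fix $\xi\in\Theta_S$, and obtain $\xi_\varepsilon$ by multiplying $\theta_v$ by $\varepsilon$ for every ordinary $v$. There is a $c>0$ such that $\psi_S-\psi^\circ$ and its partial derivatives of order at most two are $O(e^{-c/\varepsilon})$ at $\xi_\varepsilon$ as $\varepsilon\to0^+$.
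\end{lemma}

\begin{proof}
By Duhamel's formula, the block of $e^{\tau_v\cG_v}$ from $V^{\otimes k}$ to $V^{\otimes j}$ has the form
\[
\Big(\frac{\tau_v}{\theta_v}\Big)^{k-j}\int\exp\Big(-\frac{\tau_v}{\theta_v}\sum_{i=j}^k\binom i2s_i\Big)R(s;Q,\tau_v)\,ds.
\]
The integral is over the simplex $s_j+\dots+s_k=1$, and $R$ is smooth and independent of $\theta_v$. For ordinary $v$, the block and its first two derivatives at $\xi_\varepsilon$ are therefore bounded by a power of $1/\varepsilon$. They are exponentially small if $j\geq2$.

Expand the formula for $\psi_S$ in Proposition~\ref{prop:analytic} according to the number of lineages leaving the edge above each ordinary vertex. All terms and their derivatives are exponentially small, except the term in which all these numbers equal one. That term is $\psi^\circ$ with each integral \eqref{eq:beta} truncated at $\tau_v$. The omitted tail equals
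\[
e^{-\tau_v/\theta_v}e^{-\tau_vQ}\beta_v(e^{\tau_vQ}f,e^{\tau_vQ}g),
\]
which is also exponentially small together with its derivatives.
\end{proof}

Since $\beta_v(f,\one)=e^{\tau_vQ}f$, every one-taxon marginal of $\psi^\circ$ is $\pi$. Also, \eqref{eq:pair} and \eqref{eq:weights} hold for $\psi^\circ$, with $H_v(\lambda)=(1+2\lambda\theta_v)^{-1}$ for $v\neq o$ and
\begin{equation}\label{eq:Ho}
H_o(\lambda)=\frac{1-e^{-y}}{1+2\lambda\theta_o}+\frac{e^{-y}}{1+2\lambda\theta_\rho},
\qquad y=\frac{\tau_o}{\theta_o}(1+2\lambda\theta_o).
\end{equation}

\begin{lemma}\label{lem:imm}
There is an analytic function $\Delta(\tau_o,\theta_o,\theta_\rho)$, not identically zero, with the following property. At any point in the domain of $\psi^\circ$ with positive parameters, $Q=Q^*$, $\tau_a\neq\tau_b$, and $\Delta\neq0$, the equation $\partial_\delta\psi^\circ=0$ implies $\delta=0$.
\end{lemma}

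\begin{proof}
Let $\Delta$ be the determinant of the $3\times3$ matrix with rows
\[
\big(\partial_{\tau_o}H_o(\lambda_k),\ \partial_{\theta_o}H_o(\lambda_k),\ 2\lambda_kH_o(\lambda_k)\big),\qquad k=1,2,3.
\]
From \eqref{eq:Ho},
\[
\partial_{\tau_o}H_o=\frac{2\lambda e^{-y}(\theta_\rho-\theta_o)}{\theta_o(1+2\lambda\theta_\rho)}.
\]
Divide the first column by $\theta_\rho-\theta_o$ and let $\theta_\rho\to\theta_o$. Up to nonzero row and column factors, the rows become $(e^{-y},(1-e^{-y})/y,1)$ at three distinct positive values of $y$.

A dependence among these columns would give a function $(c_1y-c_2)e^{-y}+c_2+c_3y$ with four zeros, one of them $y=0$. Its second derivative $(c_1y-c_2-2c_1)e^{-y}$ would have two zeros. This forces $c_1=c_2=0$, and then $c_3=0$. Hence $\Delta\not\equiv0$.

Now suppose $\partial_\delta\psi^\circ=0$. Write $P=\psi^\circ$ and use a dot for $\partial_\delta$. By the symmetry of $\beta_v$, the matrix $P_{ac}P_{bc}^{-1}$ is the transpose of $e^{(\tau_a-\tau_b)Q}$ for any third taxon $c$. The differential of the matrix exponential is invertible at matrices with real spectrum. So $(\tau_a-\tau_b)Q$ has derivative zero. Taking traces gives $\dot\tau_a=\dot\tau_b$, and therefore $\dot Q=0$.

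The edge weights of an unrooted binary tree are linear functions of its leaf-to-leaf path weights. Thus, for each $k$, we have $\dot\omega_v=0$ for $v\neq o,v_3$, and $\dot\omega_o+\dot\omega_{v_3}=0$. If $v$ has an ordinary parent $p$ and $\dot h_v=0$, this gives
\[
\dot\tau_v+\frac{\dot\theta_p}{1+2\lambda_k\theta_p}=0\qquad(k=1,2),
\]
so $\dot\tau_v=\dot\theta_p=0$. By induction from the leaves, the only derivatives that can be nonzero are those of $\tau_{v_1},\tau_{v_2},\tau_{v_3},\tau_o,\theta_o,\theta_\rho$.

The remaining equations are $\dot h_o=-2\lambda_k\dot\tau_{v_1}=-2\lambda_k\dot\tau_{v_2}$ and
\[
\dot\tau_o+\dot\tau_{v_3}+\dot\tau_{v_1}+\frac{\dot\theta_\rho}{1+2\lambda_k\theta_\rho}=0\qquad(k\geq1).
\]
The latter gives $\dot\theta_\rho=0$. The former then gives
\[
\dot\tau_o\,\partial_{\tau_o}H_o(\lambda_k)+\dot\theta_o\,\partial_{\theta_o}H_o(\lambda_k)-\dot\tau_{v_1}\,2\lambda_kH_o(\lambda_k)=0.
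\]
Since $\Delta\neq0$, we obtain $\dot\tau_o=\dot\theta_o=\dot\tau_{v_1}=0$, and finally $\dot\tau_{v_2}=\dot\tau_{v_3}=0$.
\end{proof}

\subsection{Separation from a subspace}

The tensor $P=\psi^\circ(\xi)$ is the contraction of a network of $\kappa\times\kappa\times\kappa$ tensors, one at each internal vertex of the unrooted tree underlying $S$. These are $\gamma$ and the $\beta_v$, with each leaf edge matrix absorbed into the adjacent tensor. Let $\cN$ be the span of all contractions in which one of these tensors is replaced by an arbitrary tensor. Since $\partial_{\tau_x}\partial_\delta P=D_x\partial_\delta P+(\partial_\delta D_x)P$, the product rule gives
\begin{equation}\label{eq:inN}
T(\xi)\subseteq\cN,\qquad\partial_{\tau_x}\partial_\delta P-D_x\partial_\delta P\in\cN.
\end{equation}
Adding $t$ to the leaf edge lengths replaces $\cN$ by $g_t\cN$.

Take $Q=Q^*$. To \emph{pin} a taxon is to substitute there one of the $\ell$ chosen eigenvectors without zero entries. Marginalization is a special case. Call $P$ \emph{nondegenerate} if every way of pinning all but two taxa yields an invertible matrix. This property does not depend on the leaf edge lengths.

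Nondegeneracy holds for generic $(\boldsymbol\tau,\boldsymbol\theta)$. Indeed, as all these parameters tend to zero, $P$ tends to the form $\pi(\prod_xf_x)$. For that form, the matrices in question are diagonal with nonzero diagonal entries.

In the next three lemmas, $P$ is nondegenerate and has positive parameters. If an edge induces the split $A|B$, call $A$ and $B$ its \emph{sides}. Cutting the edge gives
\[
\operatorname{Flat}_{A|B}(P)=M_AM_B^T,
\]
where $M_A$ and $M_B$ have $\kappa$ columns, and $M_A$ is the identity if $|A|=1$. Let $U_A$ be the column space of $M_A$. We will use two observations.
\begin{enumerate}
\item[(N1)] Pinning all but one taxon of $A$ turns $M_A$ into an invertible matrix. In particular, this operation is injective on $U_A$.
\item[(N2)] If $Y\in\cN$ and a functional $\eta$ on $\R^{\kappa^{|A|}}$ annihilates $U_A$, then the contraction $\eta Y$ lies in $U_B$.
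\end{enumerate}
The first follows from nondegeneracy. The second holds because replacing one tensor changes only one of $M_A$ and $M_B$.

\begin{lemma}\label{lem:double}
Let $B$ be a side with $|B|\geq2$, and let $x\in B$. If $p,p'\in\R^\kappa$ satisfy $M_Bp+D_xM_Bp'=0$, then $p=p'=0$.
\end{lemma}

\begin{proof}
Choose $y\in B\setminus\{x\}$ and $z\notin B$. Marginalizing to $y$ kills the second term, since $Q\one=0$. So $p=0$ by (N1).

By (N1) for the opposite side, $M_Bp'$ is obtained from $P$ by substituting some $f\in V$ at $z$ and $\one$ at the other taxa outside $B$. Hence $P_{zxy}(f,Qg,h)=0$ for all $g,h$. Taking $g=u_k$ for $k\geq1$ and $h=\one$, we see from \eqref{eq:pair} that $f$ is constant. Taking $g=h=u_1$ then gives $f=0$, so $p'=0$.
\end{proof}

The next lemma is the source of the exponential bound.

\begin{lemma}\label{lem:support}
For each $x\in X$, every nonzero $Y\in\cN+D_x\cN$ has at least $\ell^{n-4}$ nonzero eigencoordinates.
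\end{lemma}

\begin{proof}
It suffices to find at most four taxa such that $Y$ remains nonzero however the other taxa are pinned. Call a side $A\subsetneq X\setminus\{x\}$ \emph{active} if some column of $\operatorname{Flat}_{A|X\setminus A}(Y)$ lies outside $U_A$. A single taxon is never active.

Suppose that no side is active. Let $\{x\},A_1,A_2$ be the sides meeting at the vertex adjacent to $x$. Then $Y\in\R^\kappa\otimes U_{A_1}\otimes U_{A_2}$. By (N1), we may leave $x$ and one taxon in each $A_i$ unpinned.

Otherwise, let $A$ be a minimal active side and let $B$ be its complement. Write $A=A_1\cup A_2$, where $A_1,A_2,B$ meet at a vertex. By minimality,
\begin{equation}\label{eq:Y}
Y\in U_{A_1}\otimes U_{A_2}\otimes\R^{\kappa^{|B|}}.
\end{equation}
Choose $\eta$ annihilating $U_A$ with $\eta Y\neq0$. By (N2), $\eta Y=M_Bp+D_xM_Bp'$ for some $(p,p')\neq(0,0)$.

At the vertex adjacent to $x$, let $C$ be the side containing neither $x$ nor $A$. Then $C'=C\cup\{x\}$ is a side contained in $B$. Pinning $B\setminus C'$ turns $M_B$ into $M_{C'}J$, where $J$ is invertible by (N1). It therefore turns $\eta Y$ into
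\[
M_{C'}Jp+D_xM_{C'}Jp'.
\]
This tensor is nonzero by Lemma~\ref{lem:double}, and it lies in $\R^\kappa\otimes U_C$. For a fixed $y\in C$, it remains nonzero when $C\setminus\{y\}$ is pinned. Hence $Y$ remains nonzero however $B\setminus\{x,y\}$ is pinned. By \eqref{eq:Y} and (N1), we may also pin all but one taxon in each of $A_1$ and $A_2$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Suppose that $\tau_a\neq\tau_b$. If $Y=\partial_\delta P$ satisfies $D_xY\in\cN$ for all $x\in X$, then $Y=0$.
\end{lemma}

\begin{proof}
Let $A|B$ be the split of an internal edge, let $\eta$ annihilate $U_A$, and let $x\in B$. By (N2), both $\eta Y$ and $D_x\eta Y$ lie in $U_B$. Lemma~\ref{lem:double} gives $\eta Y=0$. Exchanging the two sides, we conclude that
\begin{equation}\label{eq:UU}
Y\in U_A\otimes U_B\quad\text{for every internal edge.}
\end{equation}

Apply this to $A=\{a,b\}$, and let $v$ be the parent of this cherry. There is a functional $p$ such that $Y_{ab}(f,g)=p\big(\beta_v(e^{\tau_aQ}f,e^{\tau_bQ}g)\big)$. Both $Y_a$ and $Y_b$ equal $\partial_\delta\pi$, so
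\[
(\partial_\delta\pi)(u_k)=p(u_k)e^{-\lambda_k(\tau_a+\tau_v)}=p(u_k)e^{-\lambda_k(\tau_b+\tau_v)}.
\]
For $k\geq1$ this number must vanish, because $\tau_a\neq\tau_b$. For $k=0$ it vanishes because $\pi(\one)=1$. So every one-taxon marginal of $Y$ is zero. By \eqref{eq:UU} and (N1), the marginal of $Y$ on any side of an internal edge is zero.

Since $n\geq5$, some side of an internal edge contains $a$, $b$, and a third taxon $c$. Thus $Y_{ac}=0$. Applying \eqref{eq:UU} and (N1) once more with $A=\{a,b\}$ gives $Y=0$.
\end{proof}

We need one fact from linear algebra. Suppose that $Q$ has distinct eigenvalues, and choose $t\in(0,\infty)^n$ so that the numbers $\langle t,\lambda(\mathbf i)\rangle$ are all distinct. Then for any subspace $L$,
\begin{equation}\label{eq:limit}
L_\infty=\lim_{m\to\infty}g_{-mt}L
\end{equation}
exists in the Grassmannian and is a coordinate subspace for the eigencoordinates. To see this, order the coordinates by decreasing $\langle t,\lambda(\mathbf i)\rangle$ and take an echelon basis of $L$. After rescaling, the image of each basis vector converges to the unit vector at its pivot.

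\begin{prop}\label{prop:sep}
Let $n\geq5$, and let $L\subseteq\R^{\kappa^n}$ be any subspace with $\dim L<\ell^{n-4}$. Then $\psi_S$ is separated from $L$ at some point of $\Theta_S$.
\end{prop}

\begin{proof}
We first prove this for $\psi^\circ$. Choose positive parameters with $Q=Q^*$ such that $P$ is nondegenerate and $\Delta\neq0$. Choose $t$ as above, and note that $t_a\neq t_b$. Vectors in $L_\infty$ have fewer than $\ell^{n-4}$ nonzero eigencoordinates. By Lemma~\ref{lem:support}, $(\cN+D_x\cN)\cap L_\infty=0$ for every $x$. This is an open condition on $L_\infty$, so for all large $m$,
\[
g_{mt}(\cN+D_x\cN)\cap L=0\qquad\text{for every }x.
\]
Add $mt$ to the leaf edge lengths and call the resulting point $\xi$. For large $m$, at this point $\tau_a\neq\tau_b$, the tensor $P$ is nondegenerate, $\Delta\neq0$, and $(\cN+D_x\cN)\cap L=0$ for every $x$.

The entries of $P$ sum to one, while those of its derivatives sum to zero. So $\dim T(\xi)=d$ by Lemma~\ref{lem:imm}, and (S1) follows from \eqref{eq:inN}.

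Suppose that $\partial_{\tau_x}\partial_\delta P\in T(\xi)+L$ for all $x$. By \eqref{eq:inN}, its component in $L$ lies in $\cN+D_x\cN$ and so is zero. Using \eqref{eq:inN} again gives $D_x\partial_\delta P\in\cN$ for all $x$. Lemmas~\ref{lem:gauss} and~\ref{lem:imm} now give $\delta=0$, which is (S2).

It remains to pass to $\psi_S$. Let $F^\circ$ be a maximal minor of \eqref{eq:minor} for $\psi^\circ$ with $F^\circ(\xi)\neq0$, and let $F$ be the same minor for $\psi_S$. The function $\varepsilon\mapsto F^\circ(\xi_\varepsilon)$ is analytic on a neighborhood of $[0,1]$ and nonzero at $1$. It therefore vanishes to at most finite order at $0$. By Lemma~\ref{lem:approx},
\[
F(\xi_\varepsilon)=F^\circ(\xi_\varepsilon)+O(e^{-c/\varepsilon}).
\]
Hence $F(\xi_\varepsilon)\neq0$ for all small $\varepsilon>0$.
\end{proof}

\subsection{Identifiability of mixtures with invariant sites}

We can now prove the main theorem.

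\begin{thm}\label{thm:main}
Consider the clockless coalescent on $n$ taxa with an $\ell$-regular $\kappa$-state substitution model having $q$ parameters. Let $d=q+3n-2$, and suppose that $r\geq1$ satisfies
\begin{equation}\label{eq:bound}
(r-1)d+\kappa<\ell^{\,n-4}.
\end{equation}
Let $S_1,\dots,S_r$ be any rooted binary trees on $X$. Then the following holds for generic $w\in(0,\infty)^r$ and $\xi_c\in\Theta_{S_c}$. If
\begin{equation}\label{eq:two}
\sum_{c=1}^rw_c\,\psi_{S_c}(\xi_c)-\sum_{j=1}^{r'}w'_j\,\psi_{S'_j}(\xi'_j)\in\cI
\end{equation}
for some $r'\leq r$, rooted binary trees $S'_j$, weights $w'_j>0$, and parameters $\xi'_j\in\Theta_{S'_j}$, then $r'=r$ and, after reordering,
\[
S'_c=S_c,\qquad w'_c=w_c,\qquad\psi_{S'_c}(\xi'_c)=\psi_{S_c}(\xi_c)\qquad(1\leq c\leq r).
\]
\end{thm}

\begin{proof}
Since $\ell\leq\kappa$, condition \eqref{eq:bound} implies $n\geq6$. Write $P_c=\psi_{S_c}(\xi_c)$, and let $T_c$ be the corresponding space $T(\xi_c)$. Put
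\[
W=\cI+\sum_cT_c,\qquad L_c=\cI+\sum_{e\neq c}T_e.
\]
We claim that, generically, $\dim W=rd+\kappa$ and each $\psi_{S_c}$ is separated from $L_c$ at $\xi_c$. For a fixed $c$, this says that a matrix with entries analytic in $(\xi_1,\dots,\xi_r)$ has full column rank. So one example suffices. We obtain one by applying Proposition~\ref{prop:sep} to the classes in turn, with class $c$ last. At each step the subspace to be avoided has dimension at most $(r-1)d+\kappa$.

By Proposition~\ref{prop:single}, it is enough to prove the assertions about $r'$, the weights, and the distributions. Fix one of the finitely many lists $S'_1,\dots,S'_{r'}$. The set of $(w,\xi)$ for which some solution of \eqref{eq:two} violates these assertions is definable. By (D1), we need only show that it has empty interior.

Suppose not. By (D2), there is a nonempty open set $\Omega$ on which a violating solution $(w',\xi')$ is a $C^1$ function of $(w,\xi)$. We may assume that the claim above holds throughout $\Omega$. Define $P'_j$ and $T'_j$ in the same way as $P_c$ and $T_c$.

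Differentiating \eqref{eq:two} shows that $W\subseteq\cI+\sum_jT'_j$. The right side has dimension at most $r'd+\kappa$. Therefore $r'=r$ and the two spaces are equal. In particular, each $P'_j$ lies in $W$, and so do all its first derivatives with respect to $(w,\xi)$.

Fix $j$. On $\Omega$ we can write, with unique $C^1$ coefficients,
\[
P'_j=Z+\sum_c\big(\alpha_cP_c+\partial_{\delta_c}\psi_{S_c}(\xi_c)\big),\qquad Z\in\cI.
\]
Differentiate with respect to the length of the leaf edge $x$ in class $c$. The left side gives an element of $W$. So do the derivatives of $Z$, of $P_c$, and of the coefficients. The only other term is $\partial_{\tau_x}\partial_{\delta_c}\psi_{S_c}(\xi_c)$, with $\delta_c$ held fixed. This term must therefore lie in $W=T_c+L_c$ for every $x$, and (S2) gives $\delta_c=0$. Thus
\[
P'_j=Z+\sum_c\alpha_cP_c\qquad\text{throughout }\Omega.
\]

Now work modulo $\cI+\operatorname{span}(P_1,\dots,P_r)$. The derivative of $P'_j$ in a direction $\delta$ of $\xi_c$ is then $\alpha_c\partial_\delta P_c$. If two of the $\alpha_c$ were nonzero at some point, these derivatives would span at least $2(d-1)$ dimensions. This is impossible, because $P'_j$ factors through the $(d-1)$-dimensional space $\Theta_{S'_j}$. So at each point of $\Omega$, and for each $j$, there are an index $c(j)$ and a scalar $\alpha$ with $P'_j-\alpha P_{c(j)}\in\cI$.

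By \eqref{eq:pair}, we can perturb the leaf edge lengths to find a point of $\Omega$ where every $P_c$ satisfies the hypothesis of Proposition~\ref{prop:inv}. At that point $P'_j=P_{c(j)}$ for all $j$. The $P_c$ are independent modulo $\cI$ and the $w_c$ are positive. So \eqref{eq:two} forces $j\mapsto c(j)$ to be a bijection with $w'_j=w_{c(j)}$. This contradicts the choice of $(w',\xi')$.
\end{proof}

The set where the conclusion fails is invariant under scaling $w$. Hence the theorem also holds generically on the set $\sum_cw_c=1$, which describes mixtures without invariant sites. Example~\ref{ex:models} gives the following explicit bounds.

\begin{cor}
In an $r$-class mixture of clockless coalescents on $n$ taxa, with or without invariant sites, the rooted species trees, weights, and class distributions are generically identifiable in each of the following cases.
\[
\begin{array}{ll}
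\text{GTR, $4$ states:}&(r-1)(3n+6)+4<4^{n-4},\\[2pt]
\text{GTR, $\kappa\geq4$ states:}&(r-1)\big(3n+\binom{\kappa+1}2-4\big)+\kappa<\kappa^{n-4},\\[2pt]
\text{K3P:}&3n(r-1)+4<4^{n-4},\\[2pt]
\text{HKY85 or TN93:}&(r-1)(3n+3)+4<2^{n-4}.
\end{array}
\]
\end{cor}

Because the parameter spaces are not compact, consistency of estimation needs a further argument. For a list $\mathbf S'$ of trees, let $\mathcal M(\mathbf S')$ be the set of all tensors $\sum_jw'_j\psi_{S'_j}(\xi'_j)+Z$ with $w'_j>0$ and $Z\in\cI$. Given $K$ independent sites, select a shortest list $\mathbf S'$ for which $\mathcal M(\mathbf S')$ is within Euclidean distance $K^{-1/3}$ of the observed pattern frequencies. If there is no such list, make an arbitrary choice.

\begin{cor}\label{cor:consistent}
Assume \eqref{eq:bound}. For generic parameters in \eqref{eq:mix}, the selected list equals $S_1,\dots,S_r$, up to order, with probability tending to one as $K\to\infty$.
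\end{cor}

\begin{proof}
Let $\mathbf S'$ be an incorrect list of length at most $r$, and put $\mathcal M=\mathcal M(\mathbf S')$. By Theorem~\ref{thm:main}, a generic mixture $P$ is not in $\mathcal M$. By (D3), the set $\overline{\mathcal M}\setminus\mathcal M$ has dimension less than $rd+\kappa$. It is also invariant under translation by $\cI$. The map $(w,\xi,Z)\mapsto P$ generically has rank $rd+\kappa$, so the definable set of $(w,\xi)$ sent into $\overline{\mathcal M}\setminus\mathcal M$ has empty interior.

Thus a generic $P$ is at positive distance from each of these finitely many sets $\mathcal M$. By Chebyshev's inequality, the observed frequencies are within $K^{-1/3}$ of $P$ with probability tending to one. The result follows.
\end{proof}

\subsection{Non-identifiability with more classes}

Counting parameters shows that the classes cannot be identifiable when $rd>\kappa^n$. This alone says nothing about the tree: with a clock, a shared species tree is identifiable for any number of classes \cite{ALR19}. We show that without a clock the tree is lost as well. The proof perturbs mixtures of star trees, whose role in non-identifiability without the coalescent is studied in \cite{MMS}.

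\begin{thm}\label{thm:sharp}
Consider the GTR model with $\kappa\geq4$ states. Let $n\geq4$ and $r\geq4\kappa^n/n$, and let $S$ be a rooted binary tree. Among the $r$-class mixtures with all classes on $S$ and no invariant sites, there is a nonempty open set of parameters with the following property. For every rooted binary tree $S'$, the same distribution arises from an $r$-class mixture with all classes on $S'$.
\end{thm}

\begin{proof}
For $t\in(0,\infty)^n$, let $\sigma(Q,t)$ be the distribution on the star tree with edge lengths $t$ and no coalescent. Its eigencoordinates are
\[
\nu_{\mathbf i}\,e^{-\langle t,\lambda(\mathbf i)\rangle},\qquad\nu_{\mathbf i}=\pi(u_{i_1}\cdots u_{i_n}).
\]
Let $\cL$ be the span of all these distributions. If $Q$ has distinct eigenvalues, the exponentials are linearly independent functions of $t$. So, as $t$ varies, the $\sigma(Q,t)$ span the coordinate subspace $E_Q$ indexed by $\{\mathbf i:\nu_{\mathbf i}\neq0\}$.

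We first choose $Q_0$ with distinct eigenvalues such that $\nu_{\mathbf i}\neq0$ whenever $\mathbf i$ has at least three nonzero entries. Take $\pi_1=\varepsilon$, with the other frequencies equal. Since $\sum_{k\geq1}u_k(s)^2=1/\pi_s-1$, we can rotate the basis so that
\[
u_k(1)=\sqrt{(1/\varepsilon-1)/(\kappa-1)}\qquad\text{for all }k\geq1.
\]
The entries $u_k(s)$ with $s\neq1$ stay bounded as $\varepsilon\to0$. If $\mathbf i$ has $j\geq3$ nonzero entries, then $\nu_{\mathbf i}$ grows like $\varepsilon^{1-j/2}$. A small $\varepsilon$ therefore works, and Example~\ref{ex:models} supplies $Q_0$.

Put $E=E_{Q_0}$. This space contains the space $\mathcal Z$ of tensors whose two-taxon marginals all vanish, and $\mathcal Z$ has codimension at most $\binom n2\kappa^2$. By \eqref{eq:pair}, a coalescent distribution whose matrix $Q$ has distinct eigenvalues lies in $E_Q+\mathcal Z\subseteq\cL$. By continuity, every coalescent distribution lies in $\cL$.

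Next, let $R(t)\subseteq E$ be the span of $\sigma(Q_0,t)$ and its derivatives in $t$. Then $R(t)=g_tR(0)$, where $R(0)$ consists of the vectors $(\nu_{\mathbf i}f(\lambda(\mathbf i)))_{\mathbf i}$ with $f$ affine. Suppose that $L\subseteq E$ has codimension $N\geq1$ in $E$, and form $L_\infty$ as in \eqref{eq:limit}. It omits $N$ of the coordinates of $E$.

A $j$-dimensional affine space contains at most $\kappa^j$ of the grid points $\lambda(\mathbf i)$. So the projection of $R(0)$ to the omitted coordinates has dimension at least $1+\log_\kappa N$. By semicontinuity of rank, for large $m$,
\[
\dim(L+R(mt))\geq\dim L+1+\log_\kappa N.
\]

Start with $L=0$ and repeat this step. At most $2\kappa^n/n$ steps reduce the codimension below $\kappa^{n/2}$, and at most $\kappa^{n/2}$ further steps reduce it to zero. At most $\binom n2\kappa^2$ additional star distributions span $\cL$ modulo $E$. For $\kappa,n\geq4$ we have
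\[
\kappa^{n/2}\leq\frac{\kappa^n}{2n},\qquad\binom n2\kappa^2\leq\frac{3\kappa^n}{2n},
\]
so we have used at most $4\kappa^n/n$ classes. Adding arbitrary classes if necessary, we obtain matrices $Q_1,\dots,Q_r$ such that
\[
F(w,t^1,\dots,t^r)=\sum_cw_c\,\sigma(Q_c,t^c)
\]
is a submersion into $\cL$ at a point with positive coordinates and $\sum_cw_c=1$. Let $P_0$ be its value there.

For a rooted binary tree $S'$, define $F_{S',\varepsilon}$ by replacing each star with the coalescent on $S'$. Keep the same matrices and leaf edge lengths, and set all internal lengths and all $\theta_v$ equal to $\varepsilon$. These maps take values in $\cL$. They converge to $F$ in $C^1$ on compact sets as $\varepsilon\to0$, since the leaf edge lengths act through the operators $g_t$.

By the inverse function theorem, there is an open neighborhood $\mathcal O$ of $P_0$ in $\cL$ that is contained in the image of $F_{S',\varepsilon}$, restricted to positive parameters, for every $S'$ and all small $\varepsilon$. The parameters on $S$ whose mixtures lie in $\mathcal O$ form an open set, which is nonempty because $P_0$ is attained. Each such mixture is also a mixture on every $S'$. Its weights on $S'$ sum to one because its entries do.
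\end{proof}

Together, the two theorems determine how many taxa are required.

\begin{cor}
Fix $\kappa\geq4$. Under the GTR model, the least $n\geq4$ for which the species trees of $r$-class mixtures of clockless coalescents are generically identifiable is
\[
\log_\kappa r+\log_\kappa\log r+O(1)\qquad\text{as }r\to\infty.
\]
The same holds if all classes share one tree and only its unrooted topology is sought.
\end{cor}

\section{Conclusions}\label{sec:concl}

The clockless coalescent remains identifiable when its parameters, including the species tree, vary among exponentially many classes of sites. Single-site pattern probabilities generically determine the rooted tree and the weight of every class, even if the constant patterns are discarded. The proof also shows that the mixture map is generically an immersion, so the branch lengths, population sizes, and rate matrices are locally identifiable. For the GTR model, the permitted number of classes is optimal up to a factor depending only on $\kappa$.

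Some related models are not covered. The rate matrices of JC69, K2P, and F81 have repeated eigenvalues, so these models are not $\ell$-regular; for them we refer to \cite{LK,CASTER}. Mixtures whose classes are tied together, such as discrete gamma rate categories, form a set of measure zero in our parameter space, and Theorem~\ref{thm:main} makes no assertion about them. We also do not know whether the base $2$ for HKY85 and TN93 can be raised to $4$.

Finally, the estimator in Corollary~\ref{cor:consistent} searches over lists of trees and has none of the computational efficiency of SVDQuartets. Theorem~\ref{thm:sharp} shows that the site patterns on four taxa cannot in general determine their quartet once there are many classes. An efficient method for these mixtures will have to use larger sets of taxa, and finding one remains an open problem.

\end{document}
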